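# Distributed Resilient Interval Observers over Finite-Rate Links: A Nonlinear Data-Rate Theorem and the Delay Cost of Switching Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication a network needs to enclose the state of a plant, and the false data injected into it, in intervals whose widths are proportional to the noise level. We treat strongly connected networks and nonlinear plants with bounded, uniformly continuous Jacobians. Noise and initial uncertainty are small, or of any known size if the plant is linear. We assume that a centralized observer exists, and that each agent could recover the attack if it knew the state and the operating modes.

For a single mode, we determine the rate region up to its boundary. Real-time estimation under unbounded attacks is possible if the rate entering each proper set of agents exceeds the entropy of that set's uncertainty, and impossible if it falls below it. If the attacker also switches among $m$ modes, an extra $\log_2 m$ bits per step across each cut suffice, with a delay that grows with a known bound $D$ on the attack. This growth cannot be avoided in general: for a switched linear plant with one state, no finite rate gives a delay independent of $D$. At sufficiently large fixed rates, the optimal worst-case delay is $\Theta(\log^* D)$, where $\log^*$ is the iterated logarithm.

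## I. Introduction

Cyber-physical systems are monitored by sensors that communicate over digital links. An attacker may inject false data into their actuators and measurements, and may also change their operating mode, for instance by opening a breaker [1]. Safety then calls for estimates with hard error bounds that do not deteriorate as the attack grows.

Khajenejad, Brown and Martínez [2] obtain such estimates for linear time-invariant (LTI) plants. Under a local rank condition, each agent removes the attack from its model, propagates an interval, and intersects it with those of its neighbors. They give a sufficient condition for stability, and name nonlinear plants and switching attacks as open directions. Their design was extended to nonlinear dynamics in [3]. Related conditions are known for attack-free distributed set-membership filters [4] and for distributed unknown input observers [5].

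All of these methods exchange real numbers. This matters under attack, because the attacker can make the exchanged numbers arbitrarily large at every step. It is not evident that any finite bit rate is enough.

Without attacks, the minimal rate of a single link is given by the data-rate theorem for linear plants [6] and by restoration entropy for nonlinear ones [7]. Several sensors reporting to one controller are treated in [8]. For linear plants and networks of noisy channels, [9] gives a necessary condition and a sufficient condition for bounded error, and [10] finds the optimal error exponent at high signal-to-noise ratio. To our knowledge, no rate characterization is known for distributed estimation under unbounded unknown inputs.

*Contributions.* We work with strongly connected networks and plants with bounded, uniformly continuous Jacobians. Noise and initial uncertainty are small unless the plant is linear. We assume a nonlinear form of the rank condition of [2] and the existence of a centralized observer.

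1. Without switching, cut conditions give the rate region up to its boundary, in real time and with no bound on the attack (Theorem 1). For LTI plants the thresholds are set by invariant zeros, and the rank condition of [2] turns out to be necessary (Corollary 1).
2. With switching and a known attack bound $D$, rates and interval widths can still be chosen independently of $D$. The delay is $O(\log\log D)$ with $\log m$ extra bits per cut, and $O(\log^*D)$ at larger constant rates (Theorem 2).
3. Neither the extra $\log m$ bits nor the $\log^*D$ delay can be avoided in general (Theorem 3). In particular, unbounded injections combined with switching can defeat every finite-rate observer with bounded delay, although real-valued messages solve the same problem easily.

The observers are existence constructions. We do not claim that they are computationally efficient or that their gains are small.

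Several tools are borrowed. The exchange of data combines random network coding [11] with interactive list resolution [12], [13], and is a worst-case analogue of communication for omniscience [14]. We also use shifted grids [15] and barycentric spanners [16]. The $\log^*$ bounds use shift graphs [17] and Linial's color reduction [18]. Haramaty and Sudan [19] earlier applied such colorings to compression with uncertain priors.

## II. Preliminaries

*Notation.* The norm $\|\cdot\|$ is the maximum norm, and a cube is a closed ball in this norm. Vector inequalities are entrywise. Logarithms have base 2, and $\log^+=\max\{\log,0\}$. We write $y_{[a,b]}$ and $y_{[a,b)}$ for segments of a sequence.

The *$\delta$-cell* of a vector $x$ is $\lfloor x/\delta\rfloor$. A subset of $\mathbb R^n$ of diameter $s\delta$ meets at most $(s+2)^n$ $\delta$-cells. The $s$-fold iterate of $x\mapsto2^x$ is $\exp^{(s)}$, and $\log^*x$ is the least $s\ge0$ with $x\le\exp^{(s)}(1)$.

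**Proposition 1** ([17], [18]). *Color the increasing $s$-tuples from a set of $M$ real numbers with $\chi$ colors. Suppose that $(\alpha_1,\dots,\alpha_s)$ and $(\alpha_2,\dots,\alpha_{s+1})$ have different colors whenever $\alpha_1<\dots<\alpha_{s+1}$. Then $M\le\exp^{(s-1)}(\chi)$.*

*Proof.* The case $s=1$ is clear. For $s>1$, color each $(s-1)$-tuple by the set of colors of its extensions to the right. The color of $(\alpha_1,\dots,\alpha_s)$ is in the set of $(\alpha_1,\dots,\alpha_{s-1})$ and not in that of $(\alpha_2,\dots,\alpha_s)$. Apply induction with $2^\chi$ colors. ∎

*Graph-theoretic Notions.* Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph on $N\ge2$ agents. Link $e$ has rate $R_e>0$ and carries $\lfloor(k+1)R_e\rfloor-\lfloor kR_e\rfloor$ bits at step $k$. A *cut* is a nonempty set $S\subsetneq\mathcal V$, and $R(S)$ is the total rate of the links entering $S$.

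If each agent holds $b$ bits, repeated forwarding makes all of them known to everyone within $N\lceil Nb/\min_eR_e\rceil$ steps. We call this *flooding*.

## III. Problem Formulation

***System Assumptions.*** The plant and the measurement of agent $i$ are

$$
x_{k+1}=f_{\sigma_k}(x_k,d_k)+w_k,\qquad y^i_k=g^i_{\sigma_k}(x_k,d_k)+v^i_k .\tag{1}
$$

Here $x_k\in\mathbb R^n$ is the state, $d_k\in\mathbb R^{n_p}$ is the injected signal, and $\sigma_k\in\{1,\dots,m\}$ is the mode. The maps $f_\sigma$ and $g^i_\sigma$ have bounded and uniformly continuous Jacobians. The agents know these maps and the network.

We put $\xi_k=(x_k,d_k)$. The vector $y_k\in\mathbb R^{n_y}$ collects all measurements, and $y^S_k$ collects those of a set $S$.

A *$\delta$-run* is a solution of (1) with $\|w_k\|,\|v^i_k\|\le\delta$. It is a run *from* $\hat x_0$ if also $\|x_0-\hat x_0\|\le\delta$.

***Unknown Input Signal Assumptions.*** The attacker chooses $d_k$ and $\sigma_k$ arbitrarily, subject only to $\|d_k\|\le D$. We allow $D=\infty$. The agents are told neither signal.

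At each step, an agent measures, sends, receives, and produces an output, in that order. Its messages and outputs are arbitrary deterministic functions of what it has seen.

**Definition 1** (Distributed Interval Observer). An *observer for $(\delta,D)$ with gain $\gamma$ and lag $\Lambda$* consists of one such protocol for each $\hat x_0$, with the following property. On every $\delta$-run from $\hat x_0$ with $\|d_k\|\le D$, each agent $i$ outputs at step $k+\Lambda$ framers satisfying

$$
\underline\xi^i_k\le\xi_k\le\overline\xi^i_k,\qquad\|\overline\xi^i_k-\underline\xi^i_k\|\le\gamma\delta .
$$

**Remark 1.** For $m=1$, lag 1 is the timing of [2]: at step $k+1$ each agent frames $d_k$ and, through (1), $x_{k+1}$. If all modes are linear, rescaling turns an observer for $(\delta,D)$ into one for $(s\delta,sD)$. Smallness conditions on $\delta$ are then unnecessary.

**Problem 1.** Determine the link rates for which observers exist with a gain independent of $\delta$ and $D$, and determine the lag that they need.

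## IV. Proposed Distributed Interval Observer

We first state the assumptions and define the relevant entropy. We then construct the observer, find the rates at which it works, and prove the bounds on its lag.

### A. Local Invertibility and Entropy

**Assumption 1.** There is $c_0$ such that, for every agent $i$, any two noise-free runs with the same $\sigma_0,\sigma_1$ satisfy

$$
\|d_0-d_0'\|\le c_0\big(\|x_0-x_0'\|+\|y^i_{[0,1]}-y'^i_{[0,1]}\|\big).
$$

**Assumption 2.** There are an integer $\gamma_0\ge1$ and $\delta_0>0$ with the following property. For $\delta\le\delta_0$, any two $\delta$-runs from the same point with the same $y_{[0,k+1]}$ satisfy $\|\xi_k-\xi'_k\|\le\gamma_0\delta$. Their modes may differ.

For LTI plants, Assumption 1 is the rank condition of [2] (see Appendix C). It does not require any single agent to be able to estimate the state. Assumption 2 says that a centralized observer with lag 1 exists.

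**Lemma 1** (Local Propagation). *Under Assumption 1 there are integers $\beta$ and $L\ge2$, with $L$ a Lipschitz constant of all the maps in (1), such that the following hold for every agent $i$.*

*(a) Suppose two $s$-runs have the same modes at times $k$ and $k+1$, and that $\|x_k-x'_k\|\le s$ and $\|y^i_{[k,k+1]}-y'^i_{[k,k+1]}\|\le s$. Then their values of $d_k$, $x_{k+1}$ and $y_k$ differ by at most $Ls$.*

*(b) Consider $\delta$-runs on $[0,t]$, $t\ge1$, whose initial states lie in a set of diameter $s\delta$. Among those with a given $\delta$-cell of $y^i_{[0,t]}$, the $\delta$-cell of $y_{[0,t)}$ takes at most $(s+2)^n2^{\beta t}$ values. Among those with $\|d_k\|\le D$, where $D\ge4\delta$, it takes at most $(s+2)^n(D/\delta)^{\beta t}$ values.*

*Proof.* See Appendix A. ∎

**Definition 2** (Entropy of a Set of Agents). Let $S\subseteq\mathcal V$ be nonempty. Fix $\hat x_0$, $\sigma_{[0,t]}$ and $y^S_{[0,t]}$, and let $X_t^S$ be the set of states $x_t$ of the $\delta$-runs from $\hat x_0$ with these data. Let $\nu_t(S,\delta)$ be the maximum, over all data, of the number of cubes of radius $\delta$ needed to cover $X^S_t$. Define

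$$
\nu_t(S)=\limsup_{\delta\to0}\nu_t(S,\delta),\qquad h(S)=\lim_{t\to\infty}\frac1t\log\nu_t(S).
$$

Thus $h(S)$ is the growth rate of the exact set-membership estimate of a coalition that pools its measurements and knows the modes.

Restarting from the center of each covering cube gives $\nu_{t+s}\le\nu_t\nu_s$, so the limit exists. Lemma 1(a) gives $h(S)\le n\log L$. Also, $h$ does not increase when $S$ is enlarged.

### B. Finite-Rate Framer and its Correctness

The observer has integer parameters $T,q\ge2$ and $\rho\ge1$. Put $a=\rho\delta$ and $r=4qa$, and assume $r\le\delta_0$. Define the grids

$$
\Gamma_s(a,q)=4a(q\mathbb Z+s),\qquad s\in\mathbb Z .
$$

There are $q$ distinct grids, and each real number is within $a$ of at most one of them.

Time is divided into blocks $[k_0,k_+)$, where $k_0$ is a multiple of $T$ and $k_+=k_0+T$. Put $k_-=\max\{k_0-2,0\}$. A block is processed during the steps $[k_0+2T,k_0+3T)$, when all earlier blocks are finished.

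***i) Padded Quantization.*** Agent $j$ picks $s$ such that at most a fraction $1/q$ of its scalar measurements in the block lie within $a$ of $\Gamma_s(a,q)$. It assigns $\Gamma_{s+1}(a,q)$ to these exceptional measurements and $\Gamma_s(a,q)$ to the others. It then floods its *pattern*, which consists of $s$ and the exceptional positions. This takes at most

$$
n_yT\,\mathsf H_2(1/q)+\log q+1\tag{2}
$$

bits, where $\mathsf H_2$ is the binary entropy.

Let $Y^j$ list the grid intervals that contain the measurements of agent $j$, and let $Y=(Y^1,\dots,Y^N)$. Each measurement is farther than $a$ from its grid. Hence two runs with the same patterns have the same $Y$ if their measurements in the block differ by at most $a$.

Replacing measurements by the midpoints of their grid intervals turns a $\delta$-run into an $r$-run. So, by Assumption 2, two $\delta$-runs from $\hat x_0$ with the same grid intervals on $[0,k+1]$ satisfy

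$$
\|\xi_k-\xi'_k\|\le\gamma_0r.\tag{3}
$$

In particular, the earlier blocks confine $x_{k_-}$ to a set of diameter $\gamma_0r$. For the first block this holds because $2\delta\le r$.

***ii) Common Anchor (used only when $m=1$).*** Agent $i$ picks any $\delta$-run from $\hat x_0$ that matches the grid intervals of the earlier blocks and its own measurements through time $k_++2$. Let $\hat y^{(i)}\in\mathbb R^\mu$ be the vector $y_{[k_-,k_++1]}$ of that run, so that $\mu\le n_y(T+4)$. By (3) and Lemma 1(a), $\hat y^{(i)}$ is within $W=L^{T+4}\gamma_0r$ of the true vector.

Agent 1 picks a grid $\Gamma_s(2W,\mu+1)$ that is farther than $2W$ from every entry of $\hat y^{(1)}$. It floods $s$, using $O(\log T)$ bits. All the vectors $\hat y^{(i)}$ and the true vector then lie in the same cube of this grid. This cube, the *anchor*, has side $8W(\mu+1)$. It is now known to every agent, however large the attack is.

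***iii) Network Update.*** Call a $\delta$-run from $\hat x_0$ with $\|d_k\|\le D$ *admissible* if it has the same grid intervals in the earlier blocks and the same current patterns as the true run, and if its $y_{[k_-,k_++1]}$ lies in the anchor when one is used. The set of admissible runs is known to all agents.

The *list* of agent $i$ consists of the tuples $Y$ of the admissible runs that have the true $\delta$-cell of $y^i_{[k_-,k_++1]}$. Starting from their lists, all agents learn $Y$ by the protocol of Lemma 4 below.

***iv) State and Input Framers.*** Each agent outputs the interval hull of the values of $\xi_k$ over all $\delta$-runs from $\hat x_0$ that match its own measurements and the grid intervals learned so far.

**Lemma 2** (Framer Construction). *Suppose Assumptions 1 and 2 hold, and steps i)–iii) deliver $Y$ within $T$ steps in every block. Then step iv) gives an observer with gain $4q\rho\gamma_0$ and lag $3T$. If $m=1$, it also gives one with gain $4q\rho\gamma_0L^{3T}$ and lag 1.*

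*Proof.* The true run is among those used in step iv), so the framers are correct. The grid intervals on $[0,k+1]$ are known by step $k+3T$, and (3) gives the first claim.

At step $k+1$, the state at time $\max\{k+1-3T,0\}$ is therefore known within diameter $\gamma_0r$. If $m=1$, at most $3T$ applications of Lemma 1(a) give the second claim. ∎

### C. Rates for Bounded Framer Errors

**Theorem 1** (Data-Rate Theorem under Unbounded Attacks). *Let $m=1$ and suppose Assumption 1 holds. Consider the property:*

*(O) There is $\gamma$ such that, for all sufficiently small $\delta$, there is an observer for $(\delta,\infty)$ with gain $\gamma$ and lag 1.*

*If Assumption 2 holds and $R(S)>h(S)$ for every cut $S$, then (O) holds. Conversely, (O) implies Assumption 2 and $R(S)\ge h(S)$ for every cut $S$.*

For an LTI plant, let $f=Ax+Gd$ and $g^i=C^ix+H^id$. The *zeros of $S$* are the invariant zeros of $(A,G,C^S,H^S)$, that is, the eigenvalues of its zero dynamics, counted with multiplicity.

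**Corollary 1** (LTI Plants). *For an LTI plant, Assumption 1 is necessary for (O), whatever the finite link rates. Under Assumption 1,*

$$
h(S)=\sum_{z\text{ zero of }S}\log^+|z| ,
$$

*and Assumption 2 holds if and only if all zeros of $\mathcal V$ lie in the open unit disc.*

The last condition is strong detectability [20]. The corollary is proved in Appendix C.

**Theorem 2** (Switching Attacks). *Suppose Assumptions 1 and 2 hold. In both statements below, $D\ge4\delta$ is finite, and the constants do not depend on $\delta$ or $D$.*

*(a) Suppose $R(S)>h(S)+\log m$ for every cut $S$. Then there are $\gamma,c_1,\delta_1>0$ such that, for all $\delta\le\delta_1$, there is an observer for $(\delta,D)$ with gain $\gamma$ and lag at most $c_1\log\log(D/\delta)$.*

*(b) There are $R_*$ and $c_2$ such that, if every link has rate at least $R_*$, then for all $\delta\le\delta_0/2$ there is an observer for $(\delta,D)$ with gain $2\gamma_0$ and lag at most $c_2\log^*(D/\delta)$.*

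Two lemmas lead to Theorems 1 and 2(a). The first deals with the fact that noise and rounding would ordinarily add a constant number of bits to every sample. It shows that padded quantization makes this excess arbitrarily small.

**Lemma 3** (List Sizes). *Suppose Assumptions 1 and 2 hold. Fix $\varepsilon>0$ and $q$, and put $\eta(S)=h(S)+\log m+3\varepsilon$. There are $\rho$, $\delta_1$ and $T_1$ such that the following holds for $\delta\le\delta_1$, $T\ge T_1$ and every $D$. For each $S\ni i$, at most $2^{T\eta(S)}$ members of any list of agent $i$ share a given value of $Y^S$.*

*Proof.* Choose $t$ with $\nu_t(S)\le2^{t(h(S)+\varepsilon)}$ for every $S$. Then choose, in this order, $K$, an integer $u\ge1$, and $\rho$ such that

$$
K=8q\gamma_0L^{t+1},\qquad(16nKL)^n\le2^{\varepsilon u},\qquad\rho=40nL^{u+1}.
$$

Finally, take $\delta_1$ so small that three conditions hold for $\delta\le\delta_1$:

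- $r\le\delta_0$.
- $\nu_t(S,\gamma_0r)\le\nu_t(S)$ for every $S$. This is possible because $\nu_t$ is integer-valued.
- The first-order Taylor remainders of $f_\sigma$ and $g^i_\sigma$ are at most $\delta$ for increments of norm at most $2nKa$. This is possible because $a=\rho\delta$ and the Jacobians are uniformly continuous.

Consider the admissible runs with a given $\delta$-cell of $y^i_{[k_-,k_++1]}$ and a given $Y^S$. We split them into classes on which $Y$ is constant.

*Coarse splitting.* First split by the modes on $[k_-,k_++1]$, which gives at most $m^{T+4}$ classes. After measurements are replaced by midpoints, the runs of a class are $\gamma_0r$-runs on $[k_-,k_+)$ from a common point, with common outputs $y^S$.

Apply Definition 2 successively at the checkpoints $k_-+t,\ k_-+2t,\dots$ that precede $k_+$. This splits each class into at most $2^{(T+2)(h(S)+\varepsilon)}$ parts. Within a part, the states differ by at most $2\gamma_0r$ at $k_-$ and at each checkpoint. Every time in $[k_-,k_+]$ is at most $t$ steps after one of these times. Lemma 1(a) therefore gives, within a part,

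$$
\|\xi_k-\xi_k'\|\le2L^{t+1}\gamma_0r=Ka,\qquad k_-\le k\le k_+ .\tag{4}
$$

*Fine splitting.* Fix a part and a reference run $\bar\xi$ in it. For each run of the part write $e=\xi-\bar\xi$, with state component $e^x$. By (4) and the Taylor bound,

$$
\|e^x_{k+1}-\partial f_{\sigma_k}(\bar\xi_k)e_k\|\le4\delta\quad(k<k_+),\qquad\|\partial g^i_{\sigma_k}(\bar\xi_k)e_k\|\le4\delta\quad(k\le k_+).\tag{5}
$$

Divide the block into at most $T/u+1$ segments of length at most $u$. Let one segment start at time $k'$.

There are at most $n$ runs $e^{(l)}$ of the part such that every run of the part satisfies $e^x_{k'}=\sum_l\lambda_le^{(l),x}_{k'}$ with $|\lambda_l|\le2$. Indeed, among the vectors $e^x_{k'}$ choose a basis of their span whose absolute determinant is at least half the supremum, and use Cramer's rule.

Given a run and its coefficients $\lambda$, put $\tilde\xi=\bar\xi+\sum_l\lambda_le^{(l)}$. By (5) and the Taylor bound, $\tilde\xi$ is a run on $[k',k_+]$ with noise at most $\delta+8n\delta+\delta\le10n\delta$, in which agent $i$ has the measurements of the reference run. It has the same state at time $k'$ as the given run. So Lemma 1(a) yields

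$$
\|\xi_k-\tilde\xi_k\|\le10nL^u\delta\quad\text{on the segment.}
$$

Now take two runs whose coefficients differ by at most $1/(4nKL)$. Their vectors $\tilde\xi_k$ differ by at most $a/(4L)$. On the segment, the measurements of all agents thus differ by at most

$$
a/4+20nL^{u+1}\delta+2\delta\le a .
$$

By padding, the two runs have the same grid intervals there. Hence each segment requires a further splitting into at most $(16nKL)^n\le2^{\varepsilon u}$ classes.

The total number of classes is at most $m^{T+4}\,2^{(T+2)(h(S)+\varepsilon)}\,2^{\varepsilon(T+u)}$. This is at most $2^{T\eta(S)}$ for large $T$. ∎

The second lemma turns these bounds into a protocol that never errs. It needs no algebraic structure on the lists.

**Lemma 4** (Exchange from Lists). *Let $\eta\ge0$ be a set function that does not increase when $S$ is enlarged. Let $\theta>0$ satisfy $\eta(S)<(1-3\theta)R(S)$ for every cut. There are $c>0$ and $T_2$ such that the following holds for $T\ge T_2$ and $\ell=\lceil2^{cT}\rceil$.*

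*Suppose all agents know a set of at most $2^\ell$ tuples and, for each agent $i$, a family of at most $2^\ell$ subsets of it, called lists. Suppose that, for each cut $S\ni i$, at most $2^{T\eta(S)}$ members of any list of $i$ share a given value of $Y^S$. If each agent holds its component of a tuple $Y$ and one of its lists containing $Y$, then a deterministic protocol makes $Y$ known to all agents within $(1-\theta)T$ steps.*

*Proof.* See Appendix B. ∎

*Proof of Theorems 1 and 2(a).* We begin with sufficiency. Choose $\varepsilon,\theta>0$ such that the function $\eta$ of Lemma 3 satisfies $\eta(S)<(1-3\theta)R(S)$ for every cut. By (2), we can choose $q$ so that steps i) and ii) take at most $\theta T$ steps for all large $T$. Take $\rho$ and $\delta_1$ from Lemma 3.

For admissible runs, the $\delta$-cell of $y_{[k_-,k_++1]}$ determines every agent's list. By padding, it also determines $Y$. By Lemmas 2–4, it therefore suffices to choose $T$ large enough that this cell takes at most $2^\ell$ values, where $\ell\ge2^{cT}$.

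- If $m=1$, the anchor leaves at most $(8W(\mu+1)/\delta+2)^\mu=2^{O(T^2)}$ values, uniformly in $\delta$ and $D$. A constant $T$ suffices, and Lemma 2 gives (O).
- If $D<\infty$, Lemma 1(b) leaves at most $(D/\delta)^{O(T)}$ values. So $T=O(\log\log(D/\delta))$ suffices, and Lemma 2 gives Theorem 2(a).

For the converse in Theorem 1, suppose (O) holds. Runs from the same point with the same $y_{[0,k+1]}$ produce the same framers of $\xi_k$. This gives Assumption 2.

Next fix a cut $S$, a point $\hat x_0$ and data $y^S_{[0,t]}$. The framers that an agent in $S$ outputs at step $t$ are determined by the at most $(t+1)R(S)$ bits that have entered $S$. They confine $\xi_{t-1}$ to diameter $\gamma\delta$, and hence $x_t$ to diameter $(L\gamma+2)\delta$. Thus

$$
\nu_t(S,\delta)\le(L\gamma+3)^n\,2^{(t+1)R(S)}
$$

for all small $\delta$, which gives $h(S)\le R(S)$. ∎

### D. The Delay Caused by Switching Attacks

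With hidden modes, the candidates of an agent can be arbitrarily far apart, so step ii) is unavailable. To prove Theorem 2(b), we instead shorten the description of each agent's data by color reduction [18]. Every two further measurements allow one round of reduction, without any communication.

*Proof of Theorem 2(b).* We keep the schedule of blocks, with $T$ even, but now let $Y^j_k$ be the $\delta$-cell of $y^j_k$. A $\delta$-run from $\hat x_0$ with $\|d_k\|\le D$ is now admissible if it matches all cells before $k_0$. The argument for (3) applies with $2\delta$ in place of $r$. So if every block is delivered on schedule, step iv) has gain $2\gamma_0$ and lag $3T$.

Apply Lemma 1(b) from time $k_-$. It gives an integer $B=2^{O(T)}$ such that, among admissible runs,

$$
\text{each value of }Y^i_{[k_0,t]}\text{ allows at most }B\text{ values of }Y_{[k_0,t)},\qquad k_0<t\le k_0+2T.\tag{6}
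$$

It also shows that $Y^j_{[k_0,k_+)}$ can be encoded injectively with $b_0=O(T\log(D/\delta))$ bits.

Fix an agent $j$, and put $t_s=k_++2s$ for $0\le s\le T/2$. Two admissible runs are in *$s$-conflict* if they differ in $Y^j_{[k_0,k_+)}$ but agree in $Y^i_{[k_0,t_s]}$ for some $i$. An $(s+1)$-conflict is also an $s$-conflict.

We construct $b_s$-bit labels $\pi_s$ that depend only on $Y^j_{[k_0,t_s)}$ and differ on runs in $s$-conflict. The encoding above serves as $\pi_0$.

Suppose $\pi_s$ is given, with $s<T/2$. Agent $j$ considers all admissible runs that match its data $Y^j_{[k_0,t_s+1]}$. It collects in a set $\mathcal C$ the labels $\pi_s$ of all runs in $s$-conflict with one of them. The matching runs all carry its own label, so that label is not in $\mathcal C$.

By (6), the matching runs have at most $B$ values of $Y_{[k_0,t_s]}$. For each such value and each $i$, (6) leaves at most $B$ values of $Y^j_{[k_0,t_s)}$ for a conflicting run. Hence $|\mathcal C|\le\Delta:=NB^2$.

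Fix a prime $p$ with $\Delta b_s<p\le2\Delta b_s$, and read each label as a polynomial of degree less than $b_s$ over $\mathbb F_p$. Distinct labels agree at fewer than $b_s$ points. So there is a point $z$ at which the agent's own polynomial differs from every polynomial in $\mathcal C$.

Let $\pi_{s+1}$ consist of the least such $z$ and the value of the agent's polynomial at $z$. Two runs in conflict either choose different points or have different values at the same point. The new labels therefore have the required property, and

$$
b_{s+1}\le b_*+2\log b_s,\qquad b_*=2\log\Delta+4=O(T).
$$

Put $\omega_0=\max\{b_*,b_0\}$ and $\omega_{s+1}=\max\{b_*,\log\omega_s\}$. Since $b_*\ge4$, induction gives $b_s\le4\omega_s$. Hence $b_s\le4b_*$ once $s\ge\log^*b_0$. Moreover,

$$
\log^*b_0\le\log^*(D/\delta)+\log^*T+O(1).
$$

So some even $T\ge2N$ with $T=O(\log^*(D/\delta))$ satisfies $T/2\ge\log^*b_0$.

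Each agent now floods its final label, which has $O(T)$ bits. This takes at most $T$ steps if all link rates exceed a constant $R_*$. Agent $i$ picks any admissible run that matches $Y^i_{[k_0,k_0+2T]}$ and all the final labels. For no $j$ is this run in $(T/2)$-conflict with the true run. It therefore has the true cells on the whole block. ∎

For the lower bounds, let $m\ge2$, $x_k\in\mathbb R$ and $d_k\in\mathbb R^m$, and let $\mathbf e_\sigma$ be the standard basis vectors. Consider two agents and the plant

$$
\begin{aligned}
x_{k+1}&=\tfrac12\mathbf e_{\sigma_k}^\top d_k+w_k,\\
y^1_k&=(I-\mathbf e_{\sigma_k}\mathbf e_{\sigma_k}^\top)d_k+\mathbf e_{\sigma_k}x_k+v_k^1,\\
y^2_k&=d_k+v^2_k .
\end{aligned}\tag{7}
$$

The mode selects which attacked channel reaches agent 1 through a delay element.

If the modes are known, each agent recovers $\xi_k$ within $O(\delta)$ from its own measurements through time $k+1$. Indeed, agent 1 reads $x_k$ from entry $\sigma_k$ of $y^1_k$, and the missing entry of $d_k$ from $x_{k+1}$. Agent 2 reads $d_k$ and computes $x_{k+1}$. So Assumption 1 holds and $h\equiv0$.

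Moreover, in every mode,

$$
x_{k+1}=\tfrac12x_k-\tfrac12\mathbf 1^\top(y_k^1-y^2_k)+O(\delta),\qquad d_k=y_k^2+O(\delta).
$$

So Assumption 2 holds, and a first-order LTI observer solves the problem if the links carry real numbers.

**Theorem 3** (Lower Bounds). *Suppose plant (7) has an observer for $(\delta,D)$ with gain $\gamma$ and finite lag $\Lambda$. Let $R$ be the sum of the two link rates.*

*(a) If $D\ge8m\gamma\delta$, then both links have rate at least $\log m$.*

*(b) The attack bound satisfies*

$$
\lfloor D/(2\gamma\delta)\rfloor\le\exp^{(2\Lambda+1)}\big((\Lambda+1)R\big).
$$

*In particular, no finite rate, gain and lag suffice for $D=\infty$. For fixed $R$ and $\gamma$, we have $\Lambda\ge(\tfrac12-o(1))\log^*(D/\delta)$ as $D/\delta\to\infty$.*

*Proof.* All runs below are noise-free and start at $x_0=\hat x_0=0$.

(a) Let $\zeta=4\gamma\delta\,(1,\dots,m)^\top$. With $d_k\equiv\zeta$, the measurements of agent 2 do not depend on the modes. Its framers of $x_{k+1}=\zeta_{\sigma_k}/2$ nevertheless determine $\sigma_k$. It must therefore receive $t\log m$ bits within $t+\Lambda+1$ steps, for every $t$.

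For agent 1, take any mode sequence and set entry $\sigma_k$ of $d_k$ equal to $2\zeta_{\sigma_{k+1}}$. Let the other entries be zero for $k=0$, and equal to those of $\zeta$ for $k\ge1$. Then $y^1_0=0$, while $y_k^1=\zeta$ and $x_k=\zeta_{\sigma_k}$ for $k\ge1$. The same count applies.

(b) Let $M$ be an integer with $2\gamma\delta M\le D$. Take a sequence $\alpha=(\alpha_t)_{t\in\mathbb Z}$ with values in $2\gamma\delta\,\{1,\dots,M\}$. Use only the first two channels, and set

$$
d_0=(\alpha_0,0),\qquad d_k=2^{-k}(\alpha_k,\alpha_{-k})\quad(k\ge1).
$$

Let $\mathsf P(\alpha)$ be the run with $\sigma_k\equiv1$. Let $\mathsf Q(\alpha)$ be the run with $\sigma_0=1$ and $\sigma_k=2$ for $k\ge1$. In both runs $y^1_0=0$. For $k\ge1$,

$$
y^1_k=2^{-k}(\alpha_{k-1},\alpha_{-k})\ \text{ in }\mathsf P(\alpha),\qquad y^1_k=2^{-k}(\alpha_k,\alpha_{1-k})\ \text{ in }\mathsf Q(\alpha).
$$

Put $\alpha'_t=\alpha_{t+1}$. In the run $\mathsf Q(\alpha)$, agent 1 then has the measurements of $\mathsf P(\alpha')$, and agent 2 has those of $\mathsf P(\alpha)$.

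The bits exchanged in $\mathsf P(\alpha)$ through step $\Lambda$ depend only on $(\alpha_{-\Lambda},\dots,\alpha_\Lambda)$. Color this tuple by these bits. There are at most $2^{(\Lambda+1)R}$ colors.

Suppose that $\alpha_{-\Lambda}<\dots<\alpha_{\Lambda+1}$ and that the tuples of $\alpha$ and $\alpha'$ have the same color. By induction on the step, the same bits are exchanged in $\mathsf Q(\alpha)$. So at step $\Lambda$, agent 1 outputs the same framers of $d_0$ in $\mathsf Q(\alpha)$ and in $\mathsf P(\alpha')$.

The first entries of $d_0$ in these runs are $\alpha_0$ and $\alpha_1$. They differ by at least $2\gamma\delta$, which contradicts the bound on the width. The coloring thus satisfies the hypothesis of Proposition 1 with $s=2\Lambda+1$, and the claimed inequality follows.

Taking $\log^*$ gives $\log^*M\le2\Lambda+1+\log^*((\Lambda+1)R)$, which yields the last assertion. ∎

**Remark 2.** Theorems 2 and 3 show that the threshold rate for (7) is exactly $\log m$ in each direction. At every sufficiently large fixed rate and gain, its optimal lag is $\Theta(\log^*(D/\delta))$. The lower bound on the lag uses no noise and at most one switch, at a known time. The obstruction therefore does not come from the entropy of the switching signal.

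## V. Example

Consider the scalar plant

$$
x_{k+1}=d_k+w_k,\qquad y^i_k=d_k-\phi_i(x_k)+v^i_k .
$$

Let each $\phi_i'$ be bounded and uniformly continuous, with $\inf|\phi'_i-\phi_j'|>0$ for $i\ne j$. Assumption 1 clearly holds. Any two agents together determine $\xi_k$ within $O(\delta)$. So Assumption 2 holds, and $h(S)=0$ whenever $|S|\ge2$.

Put $\lambda_i=\sup|\phi_i'|$. For a single agent, $x_{k+1}=\phi_i(x_k)+y^i_k+O(\delta)$, which gives $h(\{i\})\le\log^+\lambda_i$.

For the reverse inequality, fix any $x^*$, and take $\hat x_0=x^*$ and $y^i_k\equiv x^*-\phi_i(x^*)$. The noise-free recursion then has the fixed point $x^*$. As $\delta\to0$, the set $X^{\{i\}}_t$ contains an interval of length $2|\phi_i'(x^*)|^t\delta+o(\delta)$. Hence $h(\{i\})=\log^+\lambda_i$.

By Theorem 1, on any strongly connected network the threshold for the total rate entering agent $i$ is $\log^+\lambda_i$. For $\phi_1(x)=3x+\sin x$ and $\phi_2(x)=7x+\sin x$, the thresholds are 2 and 3 bits per step, with no bound on the attack. If the attack were known to be absent, then $|x_k|\le\delta$ for $k\ge1$, and no communication would be needed.

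## VI. Conclusion and Future Work

We studied distributed interval observers on strongly connected finite-rate networks, for uniformly smooth plants that are locally invertible and admit a centralized observer. For small noise and a single mode, cut conditions determine the rate region up to its boundary, even under unbounded attacks. Hidden switching can force the delay to grow with the attack amplitude. At sufficiently large fixed rates, the worst-case growth is exactly of order $\log^*$.

We have not settled the boundary case $R(S)=h(S)$, large noise for nonlinear plants, or the exact rate region of a general switched plant. It also remains open whether a $\log^*$ lag is possible at the rates of Theorem 2(a), and whether the observers can be made computationally efficient.

## Appendix

### A. Proof of Lemma 1

(a) Restart both runs at time $k$ without noise, keeping their inputs and modes. Since the maps in (1) are Lipschitz, the measurements at times $k$ and $k+1$ change by $O(s)$. Assumption 1 gives $\|d_k-d'_k\|=O(s)$. The bounds on $x_{k+1}$ and $y_k$ then follow from (1).

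(b) Fix the modes and the $\delta$-cell of $x_0$. There are at most $m^{t+1}(s+2)^n$ choices.

In the first case, (a) shows that the cell of $x_k$ leaves a bounded number of cells for $(x_{k+1},y_k)$. In the second case, the cell of $d_k$ has at most $(2D/\delta+2)^{n_p}$ values, and the cell of $\xi_k$ leaves a bounded number of cells for $(x_{k+1},y_k)$. Multiplying over $k<t$ proves both bounds. ∎

### B. Proof of Lemma 4

Let $\kappa=\min_S\{(1-3\theta)R(S)-\eta(S)\}>0$, where $S$ ranges over cuts. Choose $J$ with $(1-N/J)(1-2\theta)\ge1-3\theta$.

*Reducing the lists.* Use $J$ rounds of $\tau=\lfloor(1-2\theta)T/J\rfloor$ steps each. In every round, link $e$ carries a symbol of $\lfloor\tau R_e\rfloor$ bits.

The *view* of an agent consists of its component of $Y$ and the symbols it has received. Each symbol is read from a table indexed by the link, the round and the sender's view. Choose all table entries independently and uniformly at random.

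Fix an agent $i$, one of its lists, and a member $Y_0$ of that list. Call a sequence $Y_1,\dots,Y_b$ in the list a *chain* if each $Y_l$

- gives agent $i$ the same final view as $Y_0$, and
- has some component $Y_l^j$ outside $\{Y_0^j,\dots,Y^j_{l-1}\}$.

Fix $Y_0,\dots,Y_{b-1}$ with $b\le\ell$, and condition on their executions. This reveals only the table entries that these executions read. For a further tuple $Y$, let $S_s$ be the set of agents whose view after $s$ rounds equals their view in one of the earlier executions. If $Y$ extends the chain, then

$$
\mathcal V\ne S_0\supseteq S_1\supseteq\dots\supseteq S_J\ni i .
$$

There are at most $(J+2)^N$ such sequences of sets. Fix one. At most $\ell^N2^{T\eta(S_0)}$ members of the list have the prescribed $S_0$.

In at least $J-N$ rounds we have $S_s=S_{s-1}$. In such a round, the sender on each link entering $S_s$ has a new view, so it reads an unrevealed table entry. That entry must equal one of the at most $\ell$ symbols sent on that link and in that round of the earlier executions. Given the preceding rounds, this has probability at most $(2\ell)^{|\mathcal E|}2^{-\tau R(S_s)}$.

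Since $S_s\subseteq S_0$, we have $(1-3\theta)R(S_s)\ge\eta(S_0)+\kappa$. Also, $(J-N)\tau\ge(1-3\theta)T-J$. So the fixed sequence of sets occurs for $Y$ with probability

$$
O\big(\ell^{J|\mathcal E|}\,2^{-T(\eta(S_0)+\kappa)}\big).
$$

The conditional expected number of extensions is therefore $O(\ell^{N+J|\mathcal E|}2^{-\kappa T})$. For $c$ small and $T$ large, this is at most $1/8$.

By induction, the expected number of chains of length $\ell$ is at most $8^{-\ell}$. There are at most $N4^\ell$ choices of the agent, the list and $Y_0$. For large $T$, some choice of tables thus has no chain of length $\ell$. All agents use the lexicographically first such choice.

Take $Y_0$ to be the true tuple, and consider a maximal chain. Every member of the list that matches the final view of agent $i$ takes each of its components from this chain or from $Y_0$. So agent $i$ is left with at most $\ell$ candidates for each component $Y^j$.

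*Resolving the remaining candidates.* Number the possible values of each component by integers in $[0,2^\ell)$. The differences between distinct candidates of agent $i$ for the same component have fewer than $N\ell^3$ prime divisors in total. Hence one of the first $N\ell^3$ primes, say $p_i$, divides none of them. This prime has $O(\log\ell)$ bits.

Each agent $i$ floods $p_i$. Each agent $j$ then floods the residues of $Y^j$ modulo $p_1,\dots,p_N$. These residues identify $Y$ at every agent.

This last phase takes $O(cT+1)$ steps, which is at most $\theta T$ for $c$ small and $T$ large. The total time is at most $(1-\theta)T$. ∎

### C. Proof of Corollary 1

By linearity, Assumption 1 says that $H^id_0=0$ and $C^iGd_0\in\operatorname{im}H^i$ together imply $d_0=0$. In the notation of [2], this means that $C^i_2G^i_2$ has full column rank.

If the condition fails, there is a noise-free run with $x_0=0$, $y^i_0=y^i_1=0$ and $d_0\ne0$. Over all scalar multiples of this run, agent $i$ receives only finitely many different bit strings through step 1. Finitely many bounded intervals cannot contain all multiples of $d_0$, so (O) fails.

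Now let Assumption 1 hold, and fix $i\in S$. On noise-free runs,

$$
d_k=\Psi x_k+M_0y^i_k+M_1y^i_{k+1}
$$

for suitable matrices. Put $F=A+G\Psi$ and $E=C^S+H^S\Psi$, and let $\mathcal U$ be the unobservable subspace of $(F,E)$. The noise-free runs with $y^S\equiv0$ are exactly those with $x_0\in\mathcal U$ and $d_k=\Psi x_k$. So the zeros of $S$ are the eigenvalues of $F|_{\mathcal U}$.

For $\hat x_0=0$ and zero data, $X_t^S$ contains the image under $F^t$ of the $\delta$-ball of the expanding subspace of $F|_{\mathcal U}$. Comparing volumes gives $h(S)\ge\sum\log^+|z|$.

Conversely, let $e_k$ be the state difference of two $\delta$-runs from the same point with the same $y^S_{[0,t]}$. Then $e_0=O(\delta)$, and for $k<t$,

$$
e_{k+1}=Fe_k+O(\delta),\qquad Ee_k=O(\delta).
$$

The pair induced on $\mathbb R^n/\mathcal U$ is observable. A stabilizing output injection therefore shows that $e_k=u_k+O(\delta)$ with $u_k\in\mathcal U$, uniformly in $k\le t$. It follows that $u_{k+1}=Fu_k+O(\delta)$.

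The component of $u_t$ in the generalized eigenspace of a zero $z$ is thus $O(t^n\max\{1,|z|\}^t\delta)$. Hence $\nu_t(S)$ is at most a polynomial in $t$ times $\prod_z\max\{1,|z|\}^t$. This proves the formula for $h(S)$.

Finally take $S=\mathcal V$. If $F|_{\mathcal U}$ is Schur stable, then $e_k$ and the input difference $\Psi e_k+O(\delta)$ are $O(\delta)$ uniformly in $k$. So Assumption 2 holds. Otherwise, the input $d_k=\Psi x_k$ and suitable bounded noise $w_k\in\mathcal U$ produce an unbounded run from $0$ with zero measurements. Then Assumption 2 fails. ∎
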